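\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Top-$k$ Recovery with Weighted Full-Bandit Feedback:\\ Tight Bounds for Adaptive Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{adaptive sparse recovery} an agent looks for the $k$ largest of $n$ rewards, and in each round it sees one weighted sum of its choice. Since the work of Indyk, Price and Woodruff, the number of samples needed for a constant-factor $\ell_2$ approximation has been known to lie between $k+\log\log n$ and $k\log\log n$. We determine it up to a constant factor. For a $(1+\epsilon)$-approximation and $n\ge 11k/\epsilon^2$, it is
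\[
\Theta\Big(\frac{k}{\epsilon}+\frac{k\lambda}{\log(2+\min\{k,\lambda\})}\Big),\qquad\text{where }\lambda=\frac{\log\log n}{\log 2k}.
\]
In particular, $O(k/\epsilon)$ samples suffice once $k\ge(\log n)^{\Omega(1)}$, with no dependence on $n$. The upper bound is attained by the \emph{Pipelined Successive Rejects} (PSR) algorithm, in which each sample serves many searches at different scales. The lower bound shows that the unknown sizes of the rewards limit such sharing. We also apply PSR to top-$k$ bandits with weighted actions, where it can use far fewer than $n$ samples.
\end{abstract}

\noindent\textbf{Keywords:} Top-$k$ Bandits, Full-Bandit Feedback, Adaptive Compressed Sensing, Sparse Recovery, Sample Complexity

\section{Introduction}

In a top-$k$ combinatorial bandit, an agent faces $n$ arms and wants the $k$ most rewarding ones. Under \emph{full-bandit feedback} it plays several arms together and sees only their total reward. \citet{RM} gave an efficient algorithm for this problem, CSAR, which inverts a Hadamard design to estimate every arm. It takes at least $2n$ samples, however small the noise is. When they turn to lower bounds, Rejwan and Mansour raise a basic question: how much more can an agent learn from a sum of arms than from a single arm? They point to coin weighing, where sums save a logarithmic factor.

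We study this question when the agent may attach real weights to the arms, as in linear bandits. The rewards form a vector $x\in\R^n$, and a sample returns $\langle v,x\rangle$ for a chosen $v\in\R^n$. The goal is to approximate $x$ nearly as well as its $k$ largest entries do. This is \emph{adaptive sparse recovery}, also called adaptive compressed sensing.

If the samples are fixed in advance, $\Theta(k\log(n/k))$ of them are needed for a constant-factor approximation. \citet{IPW} showed that adaptivity reduces this to $O(k\log\log(n/k))$. Their algorithm finds one large reward in $O(\log\log n)$ samples and repeats the search $O(k)$ times. \citet{PW13} proved that the cost of one search is optimal. For general $k$, the best lower bound we are aware of is $\Omega(k+\log\log n)$. The main open question in this model has been whether $k$ searches cost $k$ times as much as one.

We show that neither bound is tight in general. Let $M(n,k,\epsilon)$ be the optimal number of samples for a $(1+\epsilon)$-approximation (see Section~\ref{sc:prelim}), and put
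\begin{equation}\label{eq:phi}
\lambda(k,n)=\frac{\log\log n}{\log 2k},\qquad
\Phi(k,n)=k+\frac{k\,\lambda(k,n)}{\log\big(2+\min\{k,\lambda(k,n)\}\big)} .
\end{equation}

\begin{theorem}\label{thm:main}
For all $k\ge1$, $0<\epsilon\le1$ and $n\ge 11k/\epsilon^2$,
\[
M(n,k,\epsilon)=\Theta\big(k/\epsilon+\Phi(k,n)\big).
\]
\end{theorem}

If $k\ge(\log n)^{\delta}$ for a fixed $\delta>0$, the answer is $\Theta(k/\epsilon)$. Thus for constant $\epsilon$, finding the $k$ largest rewards costs only a constant factor more than reading them at known positions. At the other end, if $k\log 2k\le\log\log n$, then $\Phi(k,n)=\Theta(k\log\log n/\log^2 2k)$.

The algorithm rests on the following observation. As a search rejects arms, its signal-to-noise ratio grows doubly exponentially. Searches at different stages can therefore use different digits of the same sample. To read the low digits, we must subtract the contribution of the advanced searches very precisely. This contribution depends on unknown real rewards, and we learn these precisely enough only after the advanced searches move on. The resulting delays grow exponentially with the number of layers, so $k$ searches can keep about $\log k$ layers busy. A second saving comes from samples that only ask for positions, since these can be shared without delay. The lower bound has one lemma for each of the two savings, and shows that neither can be improved.

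\subsection{Related Work}

\paragraph{Combinatorial Bandits.}
CSAR \citep{RM} extends the accept-and-reject method of \citet{BWV} to full-bandit feedback. \citet{Kur} also give polynomial-time algorithms for this feedback. In both works an action is a subset of exactly $k$ arms. Our algorithm needs real weights, so it does not improve their bounds in that model. Corollary~\ref{cor:bandit} shows what weights add.

\paragraph{Sparse Recovery.}
Without adaptivity, $O(\frac k\epsilon\log\frac nk)$ samples suffice \citep{GLPS}; see \citet{DIPW} and \citet{PW11} for lower bounds. The best adaptive bound we know of is $O(k\log\log\frac nk+\frac k\epsilon\log\log\frac1\epsilon)$, due to \citet{NSWZ}. We borrow from these works. The search within one bucket is a variant of that of \citet{IPW}. Hashing into geometrically fewer buckets follows \citet{GLPS} and \citet{IPW}. Reducing the number of arms first, in order to separate $\epsilon$ from $n$, follows \citet{NSWZ}. The new part of our algorithm is the sharing of samples between searches.

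\paragraph{Coin Weighing.}
Packing many questions into few sums goes back to work on the coin problem of \citet{ER}, notably by \citet{CM}. \citet{Bsh} and \citet{Mar} apply it to adaptive searches. These methods rely on integer answers, while our rewards are arbitrary reals. Reading a sum layer by layer is the superposition idea of \citet{Cov}.

\paragraph{Lower Bounds.}
\citet{PW13} proved the $\Omega(\log\log n)$ bound by hiding a spike in Gaussian noise. \citet{KP} proved bounds that scale with $k$ when the number of adaptive rounds is limited. The $\Omega(k/\epsilon)$ bound is essentially due to \citet{ACD}, and we include a proof for completeness. Our instance has spikes of random heights. Its analysis uses a symmetry argument for leverage scores from \citet{CLM}.

\section{Preliminaries}\label{sc:prelim}

There are $n\ge4$ arms with an unknown reward vector $x\in\R^n$, and $1\le k\le n$. In round $t$ the agent chooses $v_t\in\R^n$, using its past observations and its own randomness, and observes the \emph{sample} $\langle v_t,x\rangle$.

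We write $x_S$ for $x$ with the entries outside $S$ set to zero. We write $x_{-k}$ for $x$ with its $k$ entries of largest absolute value set to zero. The norm $\norm{\cdot}$ is Euclidean, $\log$ has base $2$, and all hidden constants are absolute unless stated otherwise.

\begin{definition*}
A $(k,\epsilon)$-recovery algorithm outputs $\hat x\in\R^n$ such that, for every $x$,
\[
\Pr\big[\norm{x-\hat x}^2\le(1+\epsilon)\norm{x_{-k}}^2\big]\ge 2/3 .
\]
$M(n,k,\epsilon)$ is the least worst-case number of samples of such an algorithm.
\end{definition*}

Our algorithm outputs a $k$-sparse vector. Our lower bound allows any output.

\subsection{Gaussian Rewards}\label{sc:gauss}

In the \emph{Gaussian bandit} with means $\theta\in\R^n$, each arm draws a fresh independent reward from $\mathcal N(\theta_i,\sigma^2)$ in every round. Playing a unit vector $v_t$ returns
\begin{equation}\label{eq:gauss}
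\langle v_t,\theta\rangle+\sigma\xi_t,
\end{equation}
where the $\xi_t$ are independent standard normals.

Now consider a fixed vector $x=\theta+w$ with $w\sim\mathcal N(0,\sigma^2\mathbb I)$. By Gram--Schmidt we may assume that the agent's vectors are orthonormal. Given $\theta$ and the first $t$ samples, the part of $w$ orthogonal to $v_1,\dots,v_t$ is still a centered Gaussian with covariance $\sigma^2\mathbb I$ on that subspace. This follows by induction from rotation invariance. Hence the samples again have the law \eqref{eq:gauss}. We use this equivalence in both directions.

\section{Pipelined Successive Rejects Algorithm}

We first present an estimation algorithm that searches many buckets of arms at once. We then build the recovery algorithm on top of it and bound the sample complexity.

\subsection{Estimation Algorithm}

Let $Q_1$ be a sufficiently large absolute constant integer, and let $C_0=Q_1^{16}$. An arm $i\in B$ \emph{dominates} the set $B$ if $|x_i|>C_0\norm{x_{B\setminus\{i\}}}$. The algorithm LOC receives disjoint buckets $B_1,\dots,B_K\subseteq[n]$ and looks for a dominant arm in each. Some buckets may have no dominant arm, and these must not disturb the others.

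With $\lambda=\lambda(K,n)$, set
\begin{gather*}
r=\max\{1,\lfloor\tfrac14\log K\rfloor\},\qquad R=\max\big\{12,\big\lfloor\sqrt{\min\{K,\lambda\}}\big\rfloor\big\},\\
R_s=\min\{R,s+11\},\qquad Q_{s+1}=Q_s^{R_s},\qquad W_s=65R_s .
\end{gather*}
Thus $Q_{s+1}\ge Q_s^{12}$ and $Q_s^{W_s}=Q_{s+1}^{65}$. Let $J$ be the least positive integer with $Q_{J+1}\ge n$. Then
\begin{equation}\label{eq:J}
J\le R+1+\frac{\log\log n}{\log R}.
\end{equation}

\paragraph{Stages.}
For each bucket $B$ we first sample $\sum_{i\in B}g_ix_i$ with independent standard normal $g_i$, and call its absolute value $\rho$. If $\rho=0$, the bucket is \emph{retired} and takes no further part. Otherwise let $z=x_B/\rho$. Since $\rho$ is known, we can sample linear forms in $z$. The variable $1/\norm z$ is the absolute value of a standard normal, so
\begin{equation}\label{eq:scale}
\Pr[\norm z>u]\le 1/u,\qquad \Pr[\norm z<1/u]\le 1/u^2 .
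\end{equation}

The bucket goes through stages $s=1,\dots,J$ and keeps a set $S_s$ of candidates, starting from $S_1=B$. On entering stage $s$ it draws, for every $i\in B$, fresh independent uniform signs $\chi_0(i),\dots,\chi_{W_s}(i)$ and digits $h_1(i),\dots,h_{W_s}(i)\in[Q_s]$. These define its \emph{probes}
\[
A_s=\sum_{i\in S_s}\chi_0(i)z_i,\qquad
D_{s,d}=\sum_{i\in S_s}\chi_d(i)\frac{h_d(i)}{Q_s}z_i\quad(1\le d\le W_s).
\]
The probe $A_s$ asks for the size of the largest reward, and the probes $D_{s,d}$ ask for its digits.

The bucket receives an approximate \emph{reading} $\tilde A_s$ and sets $\mu_s=|\tilde A_s|$. If $\mu_s<1/Q_s$, it is retired. Otherwise it receives readings $\tilde D_{s,d}$, rounds $Q_s\tilde D_{s,d}/\mu_s$ to the nearest integer $f_d$, and sets
\[
S_{s+1}=\{i\in S_s:\ h_d(i)=|f_d|\text{ for all }d\}.
\]

\paragraph{Shared samples.}
Split the stages into consecutive \emph{groups} of $r$ stages, and the groups into consecutive \emph{passes} of $R$ groups. The last group and the last pass may be shorter. Every probe that is used eventually gets a \emph{refined value}:
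\begin{itemize}
\item $\bar D_{s,d}=f_d\,\mu_s/Q_s$.
\item If $s$ is last in its group, or the bucket is retired in stage $s$, we sample $A_s$ on its own and set $\bar A_s=A_s$.
\item Otherwise $\bar A_s=\sgn(\tilde A_s)\,\mu_{s+1}$. This uses the next stage of the same bucket.
\end{itemize}
A \emph{shared sample} has the form $Y=\sum_s Q_s^{p}P_s$, with at most one probe $P_s$ from each stage. It contains either only $A$-probes, with $p=12$, or only $D$-probes, with $p=7$. The reading of $P_s$ is
\begin{equation}\label{eq:read}
\tilde P_s=Q_s^{-p}\Big(Y-\sum_{s'>s}Q_{s'}^{p}\bar P_{s'}\Big).
\end{equation}

\paragraph{Schedule.}
The passes run one after another, each in a sequence of \emph{ticks}. Stage $s$ has delay $\Delta_s=4^{s^*-s}$, where $s^*$ is the last stage of its group. Let $t_s=0$ for the first stage of a pass, and $t_{s+1}=t_s+\Delta_s+1$ within the pass. Bucket $j$ enters stage $s$ at tick $j+t_s$ and completes it at tick $j+t_s+\Delta_s$. In Algorithm~\ref{alg:loc}, retired buckets and bucket numbers outside $[K]$ are skipped.

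\begin{algorithm}[ht]
\caption{LOC$(B_1,\dots,B_K)$}\label{alg:loc}
Sample the scale $\rho$ of each bucket\;
\For{each pass, and each tick $t=1,2,\dots$ of the pass}{
 \For{each group of the pass}{
  Sample $\sum_s Q_s^{12}A_s$ over the group, where $A_s$ belongs to bucket $t-t_s$\;
  Sample the probe of the last stage of the group on its own\;
 }
 \For{each stage $s$ of the pass}{
  Bucket $t-t_s-\Delta_s$ reads $\tilde A_s$ from the shared sample of tick $t-\Delta_s$\;
  If $\mu_s<1/Q_s$, retire the bucket and sample its $A_s$ on its own\;
 }
 \For{$d=1,\dots,65R$}{
  Sample $\sum_s Q_s^{7}D_{s,d}$ over the stages of the pass with $W_s\ge d$, where $D_{s,d}$ belongs to bucket $t-t_s-\Delta_s$\;
  Compute $\tilde D_{s,d}$, $f_d$ and $\bar D_{s,d}$ in decreasing order of $s$\;
 }
 Update the candidates of the buckets that completed a stage\;
}
\Return for each unretired bucket with $|S_{J+1}|=1$, its remaining arm\;
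\end{algorithm}

\begin{lemma}\label{lem:loc}
LOC takes $O(\Phi(K,n))$ samples. For every bucket that has a dominant arm, LOC returns that arm with probability at least $199/200$.
\end{lemma}

\begin{proof}
\emph{The schedule is feasible.} Consider a shared sample of $A$-probes taken at tick $t$, and two stages $s<s'$ in it. If $s'$ is last in its group, $\bar A_{s'}$ is known at tick $t$. Otherwise it is known by tick
\[
t+\Delta_{s'}+1+\Delta_{s'+1}\le t+2\Delta_{s'}<t+\Delta_s .
\]
So \eqref{eq:read} can be evaluated when it is needed.

\emph{Number of samples.} The numbers $\Delta_s+1$ sum to at most $4^r$ over a group. A pass therefore has at most $K+R4^r=O(K)$ ticks. Scales and retirements cost at most $2K$ samples in total, and apart from these each tick costs at most $67R$. There are at most $1+J/(Rr)$ passes. By \eqref{eq:J} and $r=\Omega(\log 2K)$, the total is
\[
O(KR+KJ/r)=O(KR+K\lambda/\log R).
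\]
This is $O(\Phi(K,n))$, because $R=O(1+\lambda/\log(2+\lambda))$ and $\log R=\Omega(\log(2+\min\{K,\lambda\}))$.

\emph{Good stages.} Suppose a bucket enters stage $s$. Let $i_s$ maximize $|z_i|$ over $S_s$, and let $\zeta_s=|z_{i_s}|$. The \emph{main term} of a probe is its summand for $i_s$. If $S_s$ is empty, $\zeta_s$ and the main terms are zero. Call the stage
\begin{itemize}
\item \emph{quiet} if each of its probes is within $Q_s^{-14}$ of its main term;
\item \emph{accurate} if $|\tilde A_s-A_s|\le Q_s^{-8}$, and $|\tilde D_{s,d}-D_{s,d}|\le Q_s^{-3}$ for every $D$-probe that is read;
\item \emph{good} if it is both.
\end{itemize}

Consider a good stage and write $Q=Q_s$. Then $|\mu_s-\zeta_s|\le2Q^{-8}$. Suppose the bucket is not retired, so $\mu_s\ge1/Q$. Then $\tilde A_s$ has the sign of the main term of $A_s$. The main term of $D_{s,d}$ is $f\zeta_s/Q$ for an integer $f$ with $|f|=h_d(i_s)\le Q$, and
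\[
\Big|\frac{Q\tilde D_{s,d}}{\mu_s}-f\Big|\le\frac{Q\cdot2Q^{-8}+Q\cdot2Q^{-3}}{\mu_s}<\frac12 .
\]
Hence $f_d=f$. It follows that $i_s\in S_{s+1}$, that $\zeta_{s+1}=\zeta_s$, and that $|\bar D_{s,d}-D_{s,d}|\le3Q^{-8}$. The refined value $\bar A_s$ is either exact or, if stage $s+1$ is good too, has error at most $2Q_{s+1}^{-8}+Q^{-14}\le3Q^{-14}$. In all these cases
\begin{equation}\label{eq:clean}
Q_s^{p}\,|\bar P_s-P_s|\le 3/Q_s .
\end{equation}

\emph{Stages are quiet.} Let $s\ge2$ and take any bucket. Let $Z$ be the sum of $z_i^2z_{i'}^2$ over the ordered pairs $i\ne i'$ in $B$ that received the same digits in stage $s-1$. Given $z$, its expectation is at most $\norm z^4Q_s^{-65}$. By Markov's inequality and \eqref{eq:scale}, $Z\le Q_s^{-60}$ except with probability $2/Q_s$.

All arms of $S_s$ received the same digits, whether or not the readings were correct. Since $z_i^4\le z_i^2z_{i_s}^2$ for $i\in S_s$, we have $\norm{z_{S_s\setminus\{i_s\}}}^4\le Z$. So, except with probability $2/Q_s$,
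\begin{equation}\label{eq:tail}
\norm{z_{S_s\setminus\{i_s\}}}\le Q_s^{-15}.
\end{equation}
For $s=1$ the same holds if the bucket has a dominant arm, by \eqref{eq:scale} and $C_0=Q_1^{16}$. The signs of stage $s$ are drawn after $S_s$ is fixed. Given \eqref{eq:tail}, Chebyshev's inequality shows that the stage is quiet except with probability $(W_s+1)Q_s^{-2}$.

\emph{Stages are accurate.} Consider a shared sample that contains a probe $P_s$. Suppose that its probes from later stages satisfy \eqref{eq:clean}, and that its probes from earlier stages have absolute value at most $Q_s^2$. Since $\sum_{s'<s}Q_{s'}^{12}\le2Q_s$, formula \eqref{eq:read} gives
\[
|\tilde P_s-P_s|\le Q_s^{-p}\Big(\sum_{s'>s}\frac3{Q_{s'}}+2Q_s^3\Big)\le Q_s^{4-p},
\]
which is the required accuracy. By \eqref{eq:scale} and Chebyshev's inequality, any given probe exceeds $Q_s^2$ in absolute value with probability at most $2/Q_s$.

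Let $q_s$ be the maximum, over buckets, of the probability that the bucket enters stage $s$ and the stage is not good. For $s=1$ take the maximum only over buckets with a dominant arm. The schedule is fixed in advance. For each $s'>s$, a bucket in stage $s$ shares samples with at most two buckets in stage $s'$, one for the $A$-probe and one for the $D$-probes. To get \eqref{eq:clean} we need stage $s'$ of both to be good, and possibly stage $s'+1$ of the first. Using $W_s\le780s$, a union bound gives
\[
q_s\le\frac{2+(W_s+1)+2(s-1)(W_s+1)}{Q_s}+3\sum_{s'>s}q_{s'}
\le\frac{1600s^2}{Q_s}+3\sum_{s'>s}q_{s'} .
\]
Thus $\sum_{s'\ge s}q_{s'}\le1600s^2/Q_s+4\sum_{s'>s}q_{s'}$. Iterating,
\[
\sum_{s=1}^{J}q_s\le1600\sum_{s\ge1}\frac{4^{s-1}s^2}{Q_s}\le\frac1{400}
\]
for large $Q_1$, because $Q_s\ge Q_1^{12^{s-1}}$.

\emph{Conclusion.} Let $i$ dominate $B$. Then $|z_i|\ge\norm z/2$, so $|z_i|\ge2/Q_1$ except with probability $16/Q_1^2$. If this holds and all stages of the bucket are good, then the bucket is never retired and $i\in S_{J+1}$. Another arm has the same digits as $i$ in stage $J$ with probability at most $nQ_{J+1}^{-65}\le1/Q_1$. The total failure probability is at most $1/200$ for large $Q_1$.
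\end{proof}

\paragraph{Remark 1.} A wrong reading in stage $s$ can only spoil readings of earlier stages. The bucket that received it may continue with wrong candidates, but \eqref{eq:tail} holds for those as well. This is why errors do not spread through the pipeline.

\subsection{Main Algorithm}

Pipelined Successive Rejects (PSR) first merges the arms at random into polynomially many classes in $k/\epsilon$. It uses LOC to find the best $k$ classes, and then uses LOC again to find the best arm within each of them. A sample of the vector $y$ of class rewards is a sample of $x$. In Algorithm~\ref{alg:psr}, $c_1>0$ is a small absolute constant and $C_1=5\cdot10^5\,C_0^2$.

\begin{algorithm}[ht]
\caption{Pipelined Successive Rejects (PSR)}\label{alg:psr}
$\gamma=(c_1\epsilon/k)^4/600$; \ $n'=\lceil100(k+1/\gamma)^2\rceil$; \ $\mathcal C=\emptyset$; \ $T=\emptyset$\;
Draw a uniformly random map $\pi:[n]\to[n']$ and independent uniform signs $\chi(i)$\;
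Define $y\in\R^{n'}$ by $y_b=\sum_{\pi(i)=b}\chi(i)x_i$\;
\For{$t=0,\dots,\lfloor\log_4k\rfloor$}{
 Throw the classes in $[n']\setminus\mathcal C$ independently and uniformly into $K_t=\lceil C_1k/(2^t\epsilon)\rceil$ buckets\;
 Run LOC on $y$ with these buckets, and add its output to $\mathcal C$\;
}
Sample $y_b$ for each $b\in\mathcal C$\;
\emph{Keep} the $\min\{k,|\mathcal C|\}$ classes of $\mathcal C$ with largest $|y_b|$, and mark them open\;
\For{$t=0,\dots,\lfloor\log_4k\rfloor$}{
 Take the $K'_t=\lfloor k4^{-t}\rfloor$ open classes $b$ with largest $|y_b|$\;
 Run LOC on $x$ with the buckets $\pi^{-1}(b)$, padded with empty buckets if there are fewer than $K'_t$\;
 Sample $x_i$ for each returned arm $i$. If $|x_i|>|y_{\pi(i)}|/2$, add $i$ to $T$ and close $\pi(i)$\;
}
\Return $x_T$\;
\end{algorithm}

\begin{lemma}\label{lem:psr}
PSR returns $x_T$ with $|T|\le k$. With probability at least $0.88$,
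\[
\norm{x-x_T}^2\le(1+\epsilon)\norm{x_{-k}}^2 .
\]
\end{lemma}

Given Lemma~\ref{lem:loc}, this is a hashing argument, which we give in Appendix~\ref{app:psr}.

\subsection{Sample Complexity}

\begin{theorem}\label{thm:upper}
For all $n$, $k$ and $0<\epsilon\le1$, PSR takes $O(k/\epsilon+\Phi(k,n))$ samples.
\end{theorem}

\begin{proof}
In the first loop $K_t\ge\sqrt{k/\epsilon}$ and $n'=O((k/\epsilon)^8)$, so $\lambda(K_t,n')=O(1)$. By Lemma~\ref{lem:loc}, this loop and the sampling of $\mathcal C$ cost $O(\sum_tK_t)=O(k/\epsilon)$.

In the second loop $K'_t\le k\le2^{2t+1}K'_t$. Hence $\log2k\le(2t+2)\log2K'_t$. Since $\lambda(k,n)\le\lambda(K'_t,n)$, also
\[
\log\big(2+\min\{k,\lambda(k,n)\}\big)\le(2t+2)\log\big(2+\min\{K'_t,\lambda(K'_t,n)\}\big).
\]
Therefore $\Phi(K'_t,n)\le(2t+2)^24^{-t}\Phi(k,n)$. The sum over $t$ is $O(\Phi(k,n))$.
\end{proof}

The following table compares the bounds for constant $\epsilon$.

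\begin{center}
\begin{tabular}{||c|c c||}
\hline
 & $2\le k\le\sqrt{\log\log n}$ & $(\log n)^{\Omega(1)}\le k\le\sqrt n$\\[0.5ex]
\hline\hline
Non-adaptive & $\Theta(k\log n)$ & $\Theta(k\log n)$\\[0.5ex]
\hline
Earlier adaptive upper bound & $O(k\log\log n)$ & $O(k\log\log n)$\\[0.5ex]
\hline
Earlier adaptive lower bound & $\Omega(\log\log n)$ & $\Omega(k)$\\[0.5ex]
\hline
\textbf{Theorem~\ref{thm:main}} & $\Theta(k\log\log n/\log^2k)$ & $\Theta(k)$\\[0.5ex]
\hline
\end{tabular}
\end{center}

We now return to top-$k$ bandits. With noise variance $\sigma^2$, the bound of \citet{RM} for finding a subset within $\eta$ of the best scales as $nk^2\sigma^2\log n/\eta^2$. This expression falls below $n$ once $\eta\ge k\sigma\sqrt{\log n}$, but CSAR still needs $2n$ samples. With weights, one can go below $n$ if the means outside the top $k$ are small.

\begin{corollary}\label{cor:bandit}
Consider the Gaussian bandit with nonnegative means $\theta$, and let $V\ge\norm{\theta_{-k}}^2+n\sigma^2$ be known. Let $\eta>Ck\sigma\sqrt{\log n}$ for a large absolute constant $C$. Then $O(k^2V/\eta^2+\Phi(k,n))$ weighted samples suffice to find, with probability at least $2/3$, a set of $k$ arms whose total mean is within $\eta$ of the best.
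\end{corollary}

\begin{proof}
By Section~\ref{sc:gauss}, we can simulate PSR on $x=\theta+w$. Take $\epsilon=\min\{1,\eta^2/(40kV)\}$, and pad $T$ to size $k$. Let $a_1\ge\dots\ge a_k$ be the $k$ largest values of $|x_i|$, and let $b_1\ge\dots\ge b_k$ be the values of $|x_i|$ on $T$. Then $a_l\ge b_l\ge0$. If PSR succeeds,
\[
\sum_l(a_l-b_l)\le\Big(k\sum_l(a_l^2-b_l^2)\Big)^{1/2}\le\sqrt{k\epsilon}\,\norm{x_{-k}} .
\]
So $T$ is within $\sqrt{k\epsilon}\,\norm{x_{-k}}+2k\norm w_\infty$ of the best set. Since $\E\norm{x_{-k}}^2\le V$, the first term is at most $\eta/2$ with probability at least $0.9$. The second is at most $\eta/2$ with probability at least $0.99$.
\end{proof}

\section{Lower Bound}

In LOC, the samples that ask for digits can be shared by all stages without delay. This suggests that $O(k+\log\log n)$ samples might be enough. The following theorem shows that they are not, and completes the proof of Theorem~\ref{thm:main}.

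\begin{theorem}\label{thm:lower}
For all $k\ge1$, $0<\epsilon\le1$ and $n\ge11k/\epsilon^2$, we have $M(n,k,\epsilon)=\Omega(k/\epsilon+\Phi(k,n))$.
\end{theorem}

Let $B=\lfloor n/k\rfloor$. Use only $kB$ arms, indexed by $(j,i)\in[k]\times[B]$. Block $j$ has a uniform position $I_j\in[B]$ and a height $z_j$, and all these variables are independent. The mean vector $\theta$ equals $z_j$ at $(j,I_j)$ and zero elsewhere. Let $c=10^{-6}$ and $\sigma^2=c/(\epsilon B)$.

\begin{lemma}\label{lem:guess}
Suppose that $\Pr[|z_j|\ge1/2]\ge1/2$ and $M(n,k,\epsilon)\le\epsilon kB-2$. Then some deterministic agent for the Gaussian bandit plays $M(n,k,\epsilon)$ unit vectors and outputs guesses $\hat I_1,\dots,\hat I_k$ with
\[
\E\,\big|\{j:\hat I_j=I_j,\ z_j\ne0\}\big|\ge k/7 .
\]
\end{lemma}

Appendix~\ref{app:guess} proves this lemma, and Appendix~\ref{app:eps} deduces $M(n,k,\epsilon)=\Omega(k/\epsilon)$. Here we prove the bound $\Omega(\Phi(k,n))$. It suffices to treat $\epsilon=1$.

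We may assume that $\lambda=\lambda(k,n)$ exceeds a large constant, since otherwise $\Phi(k,n)=O(k)$. Then $n$ is large and $2k\le\log n$. We may also assume that $M=M(n,k,1)\le k\log\log n$, since $\Phi(k,n)\le2k\log\log n$. So Lemma~\ref{lem:guess} applies with \emph{standard normal} heights. Let its agent finish by playing each arm $(j,\hat I_j)$ on its own, for a total of $m=M+k$ samples.

Dividing \eqref{eq:gauss} by $\sigma$, the observations are
\[
y_t=\sum_{j=1}^kz_ju_j(t)+\xi_t,\qquad u_j(t)=v_t(j,I_j)/\sigma .
\]
Write $u_j^t=(u_j(1),\dots,u_j(t))^\intercal$. Let $G$ be a uniformly random subset of $[k]$, independent of the run. For $0\le t\le m$ define
\[
C_t=\mathbb I+\sum_{l\notin G}u_l^t(u_l^t)^\intercal,\qquad
g_j(t)=\ln\big(1+\norm{u_j^t}^2\big),\qquad
a_j(t)=\ln\big(1+(u_j^t)^\intercal C_t^{-1}u_j^t\big).
\]
The \emph{gain} $g_j$ measures how much weight the agent has placed on the $j$th spike. For $j\in G$, the \emph{effective gain} $a_j$ counts only the part that is not masked by the unknown heights outside $G$.

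Let $C_m=LL^\intercal$ be the Cholesky factorization, and let $\tilde u_j=L^{-1}u_j^m$. Since $C_t$ is a leading principal submatrix of $C_m$,
\begin{equation}\label{eq:white}
a_j(t)=\ln\Big(1+\sum_{s\le t}\tilde u_j(s)^2\Big).
\end{equation}
So $a_j$ and $g_j$ are nondecreasing, and clearly $a_j\le g_j$. Suppose that $j\in G$ and $\hat I_j=I_j$. Let $e\in\R^m$ be the indicator of the final sample of arm $(j,\hat I_j)$. Then $e^\intercal C_me=1$ and $\langle e,u_j^m\rangle^2=B/c$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:final}
a_j(m)>\ln B .
\end{equation}

We bound the growth of $a_j$ with two lemmas. The first says that the gains cannot run far ahead of the effective gains. Put
\[
\beta_0=\ln\Big(2(m+1)(1+m/c)\big(1+(k+1)^2\big)\Big).
\]

\begin{lemma}\label{lem:cap}
Fix $\beta>0$. For $j\in G$, let $\tau_j$ be the first $t$ with $a_j(t)>\beta$, or $m+1$ if there is none, and put $g_j(m+1)=g_j(m)$. Let $\alpha_t$ be the largest value of $a_j(t)$, $j\in G$, that is at most $\beta$, or zero if there is none. Then
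\[
\E\sum_{j\in G}g_j(\tau_j)\le m\beta_0+\E\sum_{t=1}^m\alpha_t .
\]
\end{lemma}

\begin{proof}
Condition on $G$ and on the positions outside $G$. Let $\varphi$ be the standard normal density. Given all positions and heights, $y$ has density $\prod_t\varphi(y_t-\sum_jz_ju_j(t))$, where $u_j(t)$ is a function of $I_j$ and $y_1,\dots,y_{t-1}$.

Fix $y$ and integrate out the heights outside $G$. The result is the $\mathcal N(\sum_{j\in G}z_ju_j^m,C_m)$ density evaluated at $y$. Row $t$ of $L$ depends only on $y_1,\dots,y_{t-1}$. Hence $y\mapsto\tilde y=L^{-1}y$ is a triangular bijection, which is affine in its $t$th coordinate with slope $1/L_{tt}$. So $(I_G,z_G,\tilde y)$ has density
\[
p=\prod_{t=1}^m\varphi\Big(\tilde y_t-\sum_{j\in G}z_j\tilde u_j(t)\Big)
\]
with respect to the prior times Lebesgue measure. Here $\tilde u_j(t)$ depends only on $I_j$ and $\tilde y_1,\dots,\tilde y_{t-1}$. In particular, $\tilde\xi_t=\tilde y_t-\sum_{j\in G}z_j\tilde u_j(t)$ is standard normal.

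We compare $p$ with a model in which the position of block $j$ is drawn only at time $\tau_j$, according to the weights that the agent has chosen. Let
\[
\psi_{j,t}(i)=\frac{1+\sum_{s\le\min\{t,m\}}v_s(j,i)^2/\sigma^2}{1+m/c}.
\]
This function is determined by $\tilde y_1,\dots,\tilde y_{t-1}$. Its average over $i\in[B]$ is at most $1$, because $\norm{v_s}=1$ and $\sigma^2B=c$. Let $\kappa(u)=1/(\pi(1+u^2))$ be the Cauchy density. For a fixed vector $\mathbf t=(t_j)\in[m+1]^G$ define
\[
q_{\mathbf t}=\prod_{j\in G}\psi_{j,t_j}(I_j)\ \prod_{t=1}^m\kappa\Big(\tilde y_t-\sum_{j\in G:\,t_j\le t}z_j\tilde u_j(t)\Big).
\]
The integral of $q_{\mathbf t}$ is at most $1$. To see this, integrate backwards in time: first over the pairs $(I_j,z_j)$ with $t_j=m+1$, then over $\tilde y_m$, then over the pairs with $t_j=m$, and so on.

Summing over $\mathbf t$ shows that $\E[q_\tau/p]\le(m+1)^k$ for the random vector $\tau=(\tau_j)$. By Jensen's inequality, $\E\ln(q_\tau/p)\le k\ln(m+1)$. Also $\varphi\le2/\pi$ and $\ln\psi_{j,\tau_j}(I_j)=g_j(\tau_j)-\ln(1+m/c)$. Therefore
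\[
\E\sum_{j\in G}g_j(\tau_j)\le k\ln\big((m+1)(1+m/c)\big)+\sum_{t=1}^m\E\ln\big(2(1+X_t^2)\big),
\]
where $X_t=\tilde\xi_t+\sum_{j\in G:\,\tau_j>t}z_j\tilde u_j(t)$.

If $\tau_j>t$, then $\tilde u_j(t)^2\le e^{\alpha_t}$ by \eqref{eq:white}. Thus
\[
1+X_t^2\le e^{\alpha_t}\Big(1+\big(|\tilde\xi_t|+\textstyle\sum_{j}|z_j|\big)^2\Big).
\]
The last factor has expectation at most $1+(k+1)^2$. The lemma follows from Jensen's inequality and $k\le m$.
\end{proof}

The second lemma says that in a short window of time, the effective gain can pass the earlier gain in only a few blocks.

\begin{lemma}\label{lem:dim}
For all fixed $0\le s\le t\le m$,
\[
\E\,\big|\{j\in G:\ a_j(t)>g_j(s)+\ln2k\}\big|\le2(t-s).
\]
\end{lemma}

\begin{proof}
Condition on the whole run, so that only $G$ is random. Let $\rho_j=ke^{g_j(s)}$ and
\[
\omega_j=\rho_j^{-1/2}\big(u_j(s+1),\dots,u_j(t)\big)^\intercal,\qquad
\ell_j=\omega_j^\intercal\Big(\mathbb I+\sum_{l\notin G,\ l\ne j}\omega_l\omega_l^\intercal\Big)^{-1}\omega_j .
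\]
We use the ridge regression identity $u^\intercal(\mathbb I+UU^\intercal)^{-1}u=\min_b(\norm b^2+\norm{u+Ub}^2)$. For $j\in G$ it gives
\[
e^{a_j(t)}=\min_b\Big(1+\sum_{l\notin G}b_l^2+\Big\lVert u_j^t+\sum_{l\notin G}b_lu_l^t\Big\rVert^2\Big).
\]
The first $s$ coordinates contribute at most $k(\norm{u_j^s}^2+\sum_lb_l^2\norm{u_l^s}^2)$ to the last term, by Cauchy--Schwarz. Hence, using the identity again,
\[
e^{a_j(t)}\le\min_b\Big(\rho_j+\sum_{l\notin G}\rho_lb_l^2+\Big\lVert\sqrt{\rho_j}\,\omega_j+\sum_{l\notin G}b_l\sqrt{\rho_l}\,\omega_l\Big\rVert^2\Big)=\rho_j(1+\ell_j).
\]
So every block counted in the lemma has $\ell_j>1$.

The value $\ell_j$ does not depend on whether $j\in G$. Therefore the sets $\{j\in G:\ell_j>1\}$ and $\{j\notin G:\ell_j>1\}$ have the same expected size. Let $\Gamma=\sum_{l\notin G}\omega_l\omega_l^\intercal$. By the Sherman--Morrison formula,
\[
\sum_{j\notin G}\frac{\ell_j}{1+\ell_j}=\operatorname{tr}\big((\mathbb I+\Gamma)^{-1}\Gamma\big)\le t-s .
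\]
So the second set has at most $2(t-s)$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda=2+\min\{k,\lambda\}$, and define levels $\beta_h=\Lambda^h\beta_0$. Let $P$ be the largest integer with $\beta_P\le\ln B$. Under our assumptions $\beta_0$ and $\Lambda$ are $O(\log\log n)$, and $\ln B\ge\frac12\ln n$. Hence
\[
\frac{\log\log n}{2\log\Lambda}\le P\le\log\log n .
\]
Let $\tau_{j,h}$ and $\alpha_{t,h}$ be the quantities of Lemma~\ref{lem:cap} for $\beta=\beta_h$. A \emph{crossing} is a pair $(j,h)$ with $j\in G$, $\hat I_j=I_j$ and $0\le h<P$. By \eqref{eq:final}, its interval $[\tau_{j,h},\tau_{j,h+1}]$ lies in $[1,m]$. By Lemma~\ref{lem:guess}, the expected number of crossings is at least $kP/14$. We now bound this number from above.

\emph{Crossings with $g_j(\tau_{j,h})>\beta_{h+1}/2$.} By Lemma~\ref{lem:cap} and Markov's inequality, their expected number is at most
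\[
\frac2\Lambda\sum_{h<P}\frac1{\beta_h}\Big(m\beta_0+\E\sum_t\alpha_{t,h}\Big).
\]
We have $\sum_h\beta_0/\beta_h\le2$. For each $t$, the sum $\sum_{h<P}\alpha_{t,h}/\beta_h$ is at most $P$. It is also at most
\[
\sum_{j\in G}\ \sum_{h:\,\beta_h\ge a_j(t)}\frac{a_j(t)}{\beta_h}\le2k .
\]
So the expected number is at most $2m(2+\min\{P,2k\})/\Lambda$. This is $O(m\log2k)$, because $P\le\lambda\log2k$.

\emph{The other crossings.} Here $a_j(\tau_{j,h})\le g_j(\tau_{j,h})\le\beta_{h+1}/2$, so the interval has length at least $1$. The intervals of one block have disjoint interiors. Hence at most $k\cdot m/k=m$ crossings have length $k$ or more.

Now consider the crossings with length in $[D,2D)$, where $D<k$ is a power of two. Each lies in a window $[s,t]$, where $s$ is a multiple of $D$ and $t=\min\{m,s+3D\}$. For this window,
\[
a_j(t)>\beta_{h+1}\ge g_j(s)+\beta_{h+1}/2\ge g_j(s)+\ln2k .
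\]
By Lemma~\ref{lem:dim}, at most $6D$ blocks satisfy this in a given window, in expectation. Each block has at most three such crossings in the window, and there are at most $2m/D$ windows. This gives at most $36m$ crossings in expectation for each $D$. There are at most $\log2k$ values of $D$.

Altogether $kP/14=O(m\log2k)$, that is, $M+k=\Omega(k\lambda/\log\Lambda)$. Since $M=\Omega(k)$, we get $M=\Omega(\Phi(k,n))$.
\end{proof}

\section{Discussion and Conclusions}

We determined the number of adaptive linear samples needed for $\ell_2$ sparse recovery, up to a constant factor, for all $k$, $\epsilon$ and $n\ge11k/\epsilon^2$. Sharing samples between searches removes all dependence on $n$ once $k\ge(\log n)^{\Omega(1)}$. For smaller $k$, the unknown heights of the rewards limit the sharing, and $\Phi(k,n)$ is the exact order of the remaining cost.

The results are theoretical, and the constants are large. They concern constant success probability and exact real-valued samples, and PSR uses many rounds of adaptivity. We leave open the optimal dependence on the failure probability, the best trade-off between samples and rounds, and whether similar sharing can reduce regret.

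\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:psr} (Correctness of PSR)}\label{app:psr}

Both loops of PSR are analyzed with the following fact.

\begin{lemma}\label{lem:thin}
Let $U_0\supseteq U_1\supseteq\cdots$ be random sets with $|U_0|\le k$. Suppose that, given any history in which $|U_s|\le k4^{-s}$ for all $s\le t$, each element of $U_t$ stays in $U_{t+1}$ with probability at most $1/100$. Then, with probability at least $23/24$, $|U_t|\le k4^{-t}$ for all $t$.
\end{lemma}

\begin{proof}
Let $X_t=|U_t|$ if the bound held at all times before $t$, and $X_t=0$ otherwise. By induction $\E X_t\le k100^{-t}$. By Markov's inequality, the bound first fails at time $t\ge1$ with probability at most $25^{-t}$. These probabilities sum to $1/24$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psr}]
Each kept class adds at most one arm to $T$, so $|T|\le k$. Let $H$ be the set of the $k$ largest entries of $x$ in absolute value. Put
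\[
N=\norm{x_{-k}}^2,\qquad \nu=c_1(\epsilon/k)\sqrt N,\qquad F=H\cup\{i:x_i^2>\gamma N\}.
\]
Then $|F|\le k+1/\gamma$ and $\nu^4=600\gamma N^2$.

\emph{Merging.} Each of the following events has probability at least $0.99$.
\begin{enumerate}
\item[(a)] The map $\pi$ is injective on $F$. This follows from $n'\ge100|F|^2$.
\item[(b)] In every class, the arms outside $F$ have norm at most $\nu$ and contribute at most $\nu$ in absolute value to $y_b$. Indeed, the fourth powers of these two quantities, summed over all classes, have expectation at most $2\sum_{i\notin F}x_i^4+4N^2/n'\le6\gamma N^2$.
\item[(c)] $\sum_{b\notin\pi(H)}y_b^2\le100N$. The left side has expectation at most $N$.
\end{enumerate}
Fix $\pi$ and the signs so that all three hold.

\emph{First loop.} Let $\phi_t=2^t\epsilon N/(20k)$. Let $U_t$ be the set of classes $b\in\pi(H)\setminus\mathcal C$ with $y_b^2>\phi_t$ at the start of iteration $t$. Suppose that $|U_s|\le k4^{-s}$ for all $s\le t$. A class of $\pi(H)\setminus\mathcal C$ with $\phi_s<y_b^2\le\phi_{s+1}$ and $s<t$ belongs to $U_s$. So the classes of $\pi(H)\setminus(\mathcal C\cup U_t)$ have total squared reward at most
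\begin{equation}\label{eq:light}
k\phi_0+\sum_{s\ge0}k4^{-s}\phi_{s+1}=5k\phi_0=\epsilon N/4 .
\end{equation}
By (c), all classes outside $\mathcal C\cup U_t$ have total squared reward at most $101N$.

Take $b\in U_t$. It shares its bucket with another class of $U_t$ with probability at most $k4^{-t}/K_t\le1/C_1$. By Markov's inequality, the classes outside $U_t$ in its bucket have total squared reward above $\phi_t/C_0^2$ with probability at most $2020C_0^2/C_1$. (If $N=0$, this probability is zero.) So $b$ dominates its bucket except with probability $1/200$. By Lemma~\ref{lem:loc}, it stays in $U_{t+1}$ with probability at most $1/100$.

By Lemma~\ref{lem:thin}, with probability at least $23/24$ the bounds on $|U_t|$ hold throughout, and $U_t$ is empty after the last iteration. Then \eqref{eq:light} gives
\begin{equation}\label{eq:missed}
\sum_{b\in\pi(H)\setminus\mathcal C}y_b^2\le\epsilon N/4 .
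\end{equation}

\emph{Second loop.} Call a class \emph{big} if $|y_b|>(C_0+1)\nu$. By (a) and (b), a big class contains exactly one arm $i\in F$. This arm dominates $\pi^{-1}(b)$, and it is the only arm there with $|x_i|>|y_b|/2$.

Now let $U_t$ be the set of big open classes at the start of iteration $t$. If $|U_t|\le k4^{-t}$, all of them are passed to LOC, because big classes come first in the order of $|y_b|$. By Lemmas~\ref{lem:loc} and~\ref{lem:thin}, with probability at least $23/24$ the set $T$ contains the dominant arm of every big kept class.

\emph{Error.} All of the above holds with probability at least $1-0.03-2/24>0.88$. In that case, each arm $i\in H\setminus T$ is of one of three types.
\begin{itemize}
\item $\pi(i)\notin\math
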